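# Short Proofs for Nearest Neighbor Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the algorithm that learns a bi-directed graph $G=(V,E)$ by always heading for a closest unexplored edge. Koenig and Smirnov showed that its worst-case travel distance, divided by the total edge length, is $O(\log|V|)$, and that it is $\Omega(\log|V|/\log\log|V|)$ even on trees with unit edge lengths. We give short, self-contained proofs of both bounds that use no reduction to the traveling salesman problem and no recursive construction. The upper bound follows from one inequality and the pigeonhole principle. The lower bound follows from a three-line tour of a comb, and comes out in the stronger form $\Omega(\log|V|)$.

## 1 Introduction

In this paper, we consider an agent that has to learn an unknown graph by walking on it. We work in the model of Koenig and Smirnov [7].

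**Definition 1 (The Graph Learning Problem)** *An agent starts at a vertex $s$, has to traverse every directed edge, and has to end at $s$. It remembers the edges that it has traversed and sees which visited vertices still have unexplored outgoing edges. It discovers where such an edge leads only by traversing it.*

Our terminology is as follows. A "graph" $G=(V,E)$ is finite, strongly connected, and **bi-directed**: every edge $e$ has a positive length $|e|$ and a *twin* of the same length that runs in the opposite direction. Exploring an edge does not explore its twin. The *tail* of an edge is the vertex that it leaves. We write $weight(G)=\sum_{e\in E}|e|$, and $d(u,v)=d(v,u)$ for distances in $G$. A visited vertex is *open* if it is the tail of an unexplored edge.

**Definition 2 (The On-Line Nearest Neighbor Algorithm, OnNNA)** *As long as there is an open vertex, go to a closest one on a shortest path of explored edges, and leave it by an unexplored edge. Then go back to $s$ on a shortest path. Ties may be broken in any way, and $L(s,G)$ denotes the length of the longest tour that can result.*

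In particular, OnNNA may always take any unexplored edge that leaves its current vertex.

The main theorem of Koenig and Smirnov [7, Theorem 7] says that the worst case of $L(s,G)/weight(G)$ is $O(\log|V|)$ and $\Omega(\log|V|/\log\log|V|)$. Their proof passes through the off-line nearest neighbor rule for the traveling salesman problem. One reduction, based on Eulerian subgraphs, turns the repeated edge traversals of OnNNA into an off-line tour, to which the bound of Rosenkrantz, Stearns, and Lewis [9] applies. A second reduction lets OnNNA simulate off-line tours on trees. It is applied to a tree whose branches have many different lengths.

The off-line ingredients have since been simplified. Pritchard [8] and Aldous [1] prove the logarithmic upper bound by counting long steps, a technique that Alon and Azar [2] had used for on-line Steiner trees. Hurkens and Woeginger [6] obtain a logarithmic lower bound on a path of triangles, Hougardy and Wilde [5] on a grid with two rows, and Fritsch [4] on a weighted tree. The shortest earlier route to the theorem that we know therefore has four parts: the two reductions, a count of long steps, and Fritsch's construction. The last part is an induction over all graphs that contain the tree in a suitable way, with recurrences for the stem length, the tour length, and the weight.

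## 2 Overview of the Results

We show that $L(s,G)\le(3+\ln|V|)\,weight(G)$ for all graphs, and that $L(s,G)\ge\frac18\log_2|V|\;weight(G)$ for arbitrarily large trees with unit edge lengths. Both proofs deal with OnNNA directly and depend on no cited result.

For the upper bound, we replace the first reduction by a single inequality, which says that the agent could step back along the twin of the edge that it has just explored. We never need to know where the agent gets stuck or what the unexplored subgraph looks like. The count that follows is the packing idea of [2, 8] in pigeonhole form.

For the lower bound, we replace both the second reduction and the induction by an explicit tour of a comb with identical branches. The example has clear ancestors. The vertices at which the tour stops form, up to scaling, the path of triangles of [6]. Their order (left half, right half, middle) is that of the recursions in [4, 5, 6], and the use of short branches to obtain a tree is from [4]. Our contribution is to write the on-line tour in closed form, so that one divisibility observation justifies all its moves and its length needs no recurrence. The order $\log|V|$ can also be obtained by combining [4] with the second reduction of [7], so we claim only the simpler proof as new.

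Section 3.1 contains the upper bound, Section 3.2 contains the lower bound, and Section 3.3 puts them together.

## 3 The Complexity of OnNNA

### 3.1 An Upper Bound

In this section, we bound the length of every tour of OnNNA. The idea is that, among any $k$ edges, two have tails close together, and the trip that follows the earlier of the two cannot be long.

**Theorem 1** *Let $G=(V,E)$ be a graph, $s\in V$, and $T$ be the length of a shortest closed walk through all vertices. Then*

$$L(s,G)\;\le\;2\,weight(G)+(1+\ln|V|)\,T\;\le\;(3+\ln|V|)\,weight(G).$$

**Proof:** Let $e_1,\dots,e_m$ be the edges in the order in which OnNNA explores them, and let $t_i$ be the tail of $e_i$, so that $t_1=s$. After exploring $e_i$, OnNNA travels to $t_{i+1}$, or to $s$ if $i=m$. Write the length of this trip as $|e_i|+x_i$, where $x_i$ may be negative. The tour then has length $2\,weight(G)+\sum_i x_i$. We claim that

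$$x_i\le d(t_i,t_j)\qquad\text{for all } i<j. \tag{1}$$

Just after $e_i$ has been explored, consider the walk that follows the twin of $e_i$, then a shortest path from $t_i$ to $t_j$, and then the unexplored edge $e_j$. The part of this walk before its first unexplored edge leads on explored edges to an open vertex, and has length at most $|e_i|+d(t_i,t_j)$. The trip that OnNNA chooses is no longer, which proves (1).

Let $y_1\ge\dots\ge y_m$ be the numbers $x_i$ in sorted order. We have $y_1\le T$, by (1) and because the last trip is a shortest path in $G$. For $k\ge2$, take the indices of the $k$ largest $x_i$ and, for each of them, mark an occurrence of $t_i$ on the closed walk of length $T$. The marks cut the walk into $k$ arcs, some possibly of length zero. Hence two of the marked tails are at distance at most $T/k$, and (1) gives $y_k\le T/k$. If $k>|V|$, two of the tails coincide, and (1) gives $y_k\le0$. Thus

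$$\sum_i x_i\;\le\;\sum_{k=1}^{|V|}\frac Tk\;\le\;(1+\ln|V|)\,T.$$

Finally, $T\le weight(G)$, since a walk around a spanning tree uses each directed edge at most once. ■

### 3.2 A Lower Bound

In this section, we make OnNNA swing back and forth on a comb with a stem of length about $N$. The idea is that an agent in the middle of a finished stretch of the comb may leave it at either end. The swings come in $\log_2N$ sizes, and each size costs at least $N/2$ in total.

```
     c2      c4      c6      c8
     |       |       |       |
     b2      b4      b6      b8
     |       |       |       |
 1---2---3---4---5---6---7---8---9---10
```

Figure 1: The Comb for $N=8$ (the moves are $1\to3\to b_2\to5\to7\to b_6\to b_4\to9$)

**Theorem 2** *For every $N=2^k$ with $k\ge1$, there is a tree $G=(V,E)$ with $2N+2$ vertices and unit edge lengths, and a vertex $s\in V$, such that $L(s,G)\ge\frac18\log_2|V|\;weight(G)$.*

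**Proof:** Take a stem $1,2,\dots,N+2$, and attach a branch $x,b_x,c_x$ at every even $x\le N$, as in Figure 1. Start at $s=1$ and perform the following round for $r=2,4,6,\dots,N$:

1. *Walk* $r-1,\ r,\ b_r,\ r,\ r+1,\ r,\ r-1$.
2. For $j=2,4,8,\dots$, as long as $2j$ divides $r$: *move* to $b_{r-j}$, and *close* it by walking to $c_{r-j}$ and back.
3. *Move* to $r+1$.

All moves follow shortest paths. We show that OnNNA can begin its tour with these rounds, after which it may finish in any way.

Let $\lambda(x)$ be the largest power of two that divides $x$. For a power of two $j$, the number $2j$ divides $x+j$ exactly when $j=\lambda(x)$. Therefore

$$\text{round } r \text{ closes } b_x \text{ if and only if } r=x+\lambda(x), \text{ and it does so with } j=\lambda(x). \tag{2}$$

(The map $x\mapsto x+\lambda(x)$ is familiar from Fenwick trees [3].) In particular, no $b_x$ is closed twice. So all *walks* use only unexplored edges, and OnNNA is allowed to make them.

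Now consider a *move* in round $r$. The stem up to $r+1$ and the edges between $x$ and $b_x$ for $x\le r$ have been explored in both directions, so the move uses only explored edges. The open vertices are $r+1$ and those $b_x$ with $x\le r$ that have not been closed. The move starts either at a vertex $b_{r-j}$ that has just been closed, or at $r-1$, in which case we set $j=1$. In both cases $2j$ divides $r$, and the target is an open vertex, namely $b_{r-2j}$ or $r+1$.

No $b_x$ with $r-2j<x<r$ is open. For $x=r-j$ this is clear. Any other such $x$ is not a multiple of $j$, so $\lambda(x)<j$. Then $\lambda(x)$ divides both $x$ and $r$, and so $x+\lambda(x)\le r$. By (2), $b_x$ was closed in an earlier round or earlier in this one.

It follows that every open vertex is at distance at least $j+1$ from the stem vertex $r-j$, while the target is at distance exactly $j+1$. Every path from the agent to an open vertex contains $r-j$. Thus the target is a closest open vertex, and OnNNA is allowed to make the move.

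For each of the $k$ values $j=1,2,4,\dots,N/2$, there are $N/(2j)$ rounds in which $2j$ divides $r$. Each has a move with this value of $j$, whose length exceeds $j$. Hence the moves have total length at least $kN/2$. In addition, every edge has to be explored. Since $weight(G)=4N+2$ and $\log_2|V|\le k+2$,

$$L(s,G)\;\ge\;\frac{kN}{2}+4N+2\;\ge\;\frac{k+2}{8}\,(4N+2)\;\ge\;\frac18\log_2|V|\;weight(G).\qquad■$$

### 3.3 The Main Theorem

The two bounds give Theorem 7 of [7], without the factor $\log\log|V|$ in the lower bound.

**Theorem 3** *On graphs with $|V|$ vertices, the worst-case complexity of OnNNA is $\Theta(\log|V|\;weight(G))$. The lower bound holds already for trees with unit edge lengths and maximum degree three.*

**Proof:** Theorem 1 is the upper bound, and Theorem 2 is the lower bound for $|V|=2N+2$. For any other $|V|\ge6$, take the largest $N=2^k$ with $2N+2\le|V|$ and add the missing vertices at the right end of the stem. This does not affect the rounds, whose moves still cost at least $kN/2$. Since $|V|\le4N+1$, we have $weight(G)\le8N$ and $k\ge\log_2|V|-3$. ■

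## 4 Conclusion

In this paper, we have determined the worst-case order of nearest neighbor graph learning by two direct arguments. Inequality (1) accounts for the upper bound, and rule (2) accounts for the lower bound. Theorem 1 also contains the linear bound of [7, Theorem 9] for graphs with unit edge lengths and $|E|=\Omega(|V|\log|V|)$, because $T\le2|V|-2$ for such graphs.

We have not tried to optimize constants. The route through [9] gives the somewhat smaller factor $\frac12\lceil\log_2|V|\rceil+\frac32$ in place of our $3+\ln|V|$. The first reduction of [7] also keeps its own uses: it applies to all Eulerian graphs, and it underlies the separate bound of $\frac52\,weight(G)$ for stars, which we have not treated.
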